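# Clustering in a 2d Pareto Front with cardinality constraints: p-median and sum-of-radii p-center are NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A 2-dimensional Pareto front can be clustered in polynomial time for the p-median and sum-of-radii p-center objectives, because optimal clusters can be chosen as intervals. This paper asks whether the problems remain tractable with clusters of equal size. With centers chosen inside their clusters and Euclidean distances raised to a fixed rational power $\alpha>0$, there is a dichotomy: the problem is strongly NP-hard for $\alpha<2$, and intervals are optimal for $\alpha\ge2$. The p-median case is hard even on fronts arbitrarily close to a line. The sum-of-radii problem is NP-hard with clusters of three points, for coordinates written in binary. Restricting to intervals loses worst-case factors of exactly $\sqrt2$ for p-median and $2\sqrt2$ for the sum of radii. On convex or concave fronts, the constrained p-median problem remains polynomial.

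**Keywords:** Clustering algorithms; cardinality constraints; p-median problem; p-center problem; NP-hardness; dynamic programming; Pareto front

## 1 Introduction

A bi-objective optimization method may return far more non-dominated solutions than a decision maker can examine. Clustering replaces these $N$ solutions by $K$ representatives. It is natural to require that every representative stands for the same number of solutions.

Dupin, Talbi and Nielsen [1] proved that, without this requirement, p-median and sum-of-radii p-center clustering of a 2d Pareto front are polynomial. Their dynamic programming (DP) algorithm optimizes over partitions into intervals. They also propose to handle cardinality constraints by forbidding intervals of the wrong size [1, Section 6.3]. This gives the best admissible *interval* partition. Whether the best admissible partition can be computed does not seem to have been asked.

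This paper proves that it cannot be computed in polynomial time for either objective, unless P = NP. For sums of $\alpha$-th powers of distances, the boundary between hard and polynomial cases is exactly $\alpha=2$. The main tool places a planar assignment problem inside a Pareto front. Clients and centers are embedded by two different maps, and the cardinality constraint cancels the dominant terms of the cost.

Section 2 defines the problems and section 3 reviews related work. Section 4 gives the intermediate results, and section 5 proves the theorems. Section 6 discusses the hypotheses, and section 7 concludes. Elementary proofs are in the Appendix.

## 2 Problem statement and notation

We change the sign of the second objective, which is an isometry. We write $y\prec z$ if both coordinates of $z-y$ are positive. A *front* is then a set $E=\{x_1\prec\dots\prec x_N\}\subset\mathbb R^2$, and an *interval* is a subset $\{x_i,\dots,x_j\}$. For the Euclidean norm $\|\cdot\|$, and for every $\ell_p$ norm,

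$$x\prec y\prec z\implies \max(\|x-y\|,\|y-z\|)\le\|x-z\|.\tag{1}$$

For $P\subset E$ and $\alpha>0$, the cluster costs are

$$f_\alpha(P)=\min_{c\in P}\sum_{x\in P}\|x-c\|^\alpha,\qquad f_{ctr}(P)=\min_{c\in P}\max_{x\in P}\|x-c\|.$$

The input consists of $E$, an integer $K$ and a set $S$ of allowed sizes. A partition is *admissible* if it has $K$ clusters, all with sizes in $S$. We minimize the sum of the cluster costs over admissible partitions.

With $f_\alpha$, this is the *$\alpha$-medoid problem*. It is p-median for $\alpha=1$ and k-medoids for $\alpha=2$. With $f_{ctr}$, it is the *p-center problem* in the sum-of-radii sense of [1].

An instance is *balanced* if $S=\{m\}$ with $m=N/K$. The same instance is obtained by imposing only the upper bound $m$, or only the lower bound $m$. Running times of algorithms count arithmetic operations on distances, as in [1]. Hardness results concern integer coordinates.

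## 3 State-of-the-art

### 3.1 Clustering in a Pareto front

The planar p-median problem is NP-hard [4]. In a front, the unconstrained p-median and p-center problems are polynomial [1], and so is the $\alpha$-medoid problem for every $\alpha>0$ [2]. The min-max p-center problem is also polynomial, and [3, Section 6.3] notes that its interval property survives cardinality bounds. All these results rest on optimal interval partitions.

### 3.2 Cardinality constraints

Nielsen and Nock [5] added size constraints to interval clustering on a line. Bertoni et al. [6] proved an interval property for size-constrained 2-clustering on a line, and NP-hardness when the dimension is unrestricted. Balanced k-means [7] and Euclidean capacitated sum of radii [8] are also NP-hard in unrestricted dimension. These hardness results do not apply to 2d fronts.

### 3.3 Techniques from other works

Our planar problem encodes a flow with all-or-nothing arcs. Such flows, and the use of capacities to let them cross, come from graph drawing [9, 10, 11]. Geometrically growing scales were used for sum-of-radii hardness in [12]. The positive results use two classical arguments: Monge exchanges [13], and uncrossing for points in convex position [14].

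Both reductions start from the following NP-complete problem [15].

**RX3C.** Given 3-element subsets $T_1,\dots,T_n$ of $\{1,\dots,n\}$, with every element in exactly three of them, decide whether some of these sets form an exact cover.

We may suppose that $n$ is a multiple of 3 and exceeds any fixed constant.

## 4 Intermediate results

### 4.1 Repeated points

A *weak front* is a sequence of points that is nondecreasing in both coordinates. Repetitions are allowed.

**Lemma 1.** Let $x_1,\dots,x_N$ be a weak front and $J$ a positive integer. Let $z_i\in\mathbb Z^2$ be within 1 of $Jx_i$ in each coordinate, with the same choice for equal points. Then the points $x'_i=z_i+(3i,3i)$ form a front, and $\|x'_i/J-x_i\|\le6N/J$.

### 4.2 A planar assignment problem

A *unit instance* consists of:

- a finite set $A\subset\mathbb R^2$ of *piles*, where pile $a$ holds $w_a\in\mathbb N$ units;
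- a finite set $B$ of *sites*, where site $b$ has an integer demand $d_b\ge0$ and one or two *positions* in $\mathbb R^2$.

We require $\sum_a w_a=\sum_b d_b=:W$. Two positions of the same site are *twins*. The instance is *solvable* if one can choose a position $q(b)$ for each site, and send every unit to a site whose chosen position is at distance exactly 1, so that each site $b$ receives $d_b$ units.

**Proposition 1.** Given an RX3C instance, let $L=4n+4$ and $0<\varphi\le L^{-3}$. There is an explicit unit instance that is solvable if and only if an exact cover exists. Its piles and positions satisfy:

- **(U1)** $|B|\le L^2$ and $W\le2L^2$. All norms and mutual distances are at most $2L$.
- **(U2)** For a pile $a$ and a position $q$, either $\|a-q\|^2=1$ or $\|a-q\|^2\ge1+\varphi^2$.
- **(U3)** Twins are at distance between $\varphi$ and $2\varphi$. Every other pair of points differs by at least $1/(4L)$ in each coordinate. Every pair $y,y'$ differs by at least $\|y-y'\|/(8L^2)$ in each coordinate.
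- **(U4)** For a pile $a=(a_1,a_2)$ and a position $q=(q_1,q_2)$, we have $|q_1-a_1+1|\ge1/(10L^2)$.

**Proof:** We first build a flow network with nodes $(i,j)$, for $0\le i\le n$ and $0\le j\le n+1$.

- For $i\ge1$ and $0\le j\le n$, the arc $(i,j)\to(i,j+1)$ has capacity $2+|\{k\in T_i:k>j\}|$. These arcs are *rigid*: they must be empty or saturated.
- In columns $1\le j\le n$, the arcs $(i,j)\to(i-1,j)$ have capacity 1.
- The arcs $(i-1,0)\to(i,0)$ and $(i,n+1)\to(i-1,n+1)$ have capacity $2n$.
- The supplies are $5n/3$ at $(0,0)$, $-1$ at $(0,j)$ for $1\le j\le n$, $-2n/3$ at $(0,n+1)$, and 0 elsewhere.

In a feasible flow, consecutive rigid arcs carry amounts differing by at most 1. Their capacities are at least 2, so each row is entirely empty or entirely saturated. A saturated row $i$ releases one unit into column $j\in[1,n]$ if $j\in T_i$, and none otherwise. Each such column absorbs exactly one unit, so the saturated rows give an exact cover. Conversely, an exact cover gives an integer feasible flow by saturating its $n/3$ rows.

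We now place a site at $(4j,4i)$ for each node $(i,j)$. Its demand is the supply of the node plus the total capacity of its entering arcs, which is nonnegative. On each arc of capacity $w$, we place a pile of $w$ units at distance 1 from each end, and a site of demand $w$ at the midpoint $z$. If the arc is rigid, this site has the two positions

$$z\pm(\cos\varphi-1,\ \sin\varphi)$$

instead of $z$. Each of them is at distance 1 from exactly one of the two piles.

Suppose that the tail pile of an arc sends $y$ units to the tail node. The midpoint then takes $w-y$ units from this pile and $y$ from the head pile, so the head node receives $w-y$. On a rigid arc, the two positions force $y=0$ and $y=w$ respectively. The node demands are exactly the conservation equations for the flow $y$. This proves the equivalence.

Finally, we apply the rotation

$$(X,Y)\mapsto\sin\psi\cdot(2LX+Y,\ 2LY-X),\qquad \psi=\arctan\frac1{2L}.$$

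Properties (U1)–(U4) are checked in the Appendix. □

### 4.3 From the assignment problem to balanced clustering

Fix $\alpha$ and write $D(y,z)=\|y-z\|^\alpha$. Suppose that the piles $a$ and positions $q$ of Proposition 1 are mapped to distinct points $P_a$ and $Q_q$, which together form a front.

Let $\Delta$ be the largest value of $D$ between images of twins. Let $\delta$ be the smallest value of $D(Q_q,y)$, where $y$ is the image of a pile or of a position of another site.

The map is a *realization* if there are reals $g(a)$, $h(q)$ and $\sigma>0$ such that:

- **(R1)** The reduced cost $r(a,q)=D(P_a,Q_q)-g(a)-h(q)$ satisfies $|r(a,q)|\le\sigma/(10W)$ if $\|a-q\|=1$, and $r(a,q)\ge\sigma$ otherwise.
- **(R2)** $D(Q_q,Q_{q''})\ge h(q'')-h(q')+\Delta+\sigma$ whenever $q,q'$ are positions of one site, possibly equal, and $q''$ is a position of another.
- **(R3)** $|B|\Delta\le\delta$.
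- **(R4)** The coordinates, $g$, $h$, $\sigma$, $1/\sigma$ and the inverses of the mutual distances have magnitude $n^{O(1)}$. They can be computed to any inverse-polynomial precision in polynomial time.

**Proposition 2.** From a realization, one computes in polynomial time a balanced $\alpha$-medoid instance and a threshold, all numbers being integers of magnitude $n^{O(1)}$. The optimum is at most the threshold if and only if the unit instance is solvable.

**Proof:** Let $K=|B|$. Choose a polynomially bounded positive integer $M\ge10K\Delta/\sigma$. The cluster size $m$ is a sufficiently large polynomial in $n$, chosen after $M$.

*Construction.* Put $Mw_a$ copies of $P_a$, called *tokens*. Put $\nu_q\ge1$ copies of $Q_q$, called *residents* of the site of $q$, so that site $b$ has $m-Md_b$ residents in total. This is a weak front with $Km$ points. For a position $q$ of $b$ with twin $q'$, let

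$$C(q)=Md_b\,h(q)+\nu_{q'}D(Q_q,Q_{q'}).$$

The last term is omitted if there is no twin. Moving one resident between twins changes $C(q)-C(q')$ by $2D(Q_q,Q_{q'})\le2\Delta$. For large $m$, this difference takes both signs, by (R4). We can therefore choose the $\nu_q$ so that $|C(q)-C(q')|\le2\Delta$.

Let $C^*=M\sum_aw_ag(a)+\sum_b\bar C_b$, where $\bar C_b$ is the mean of $C$ over the positions of $b$. For any choice of positions,

$$\Big|M\sum_aw_ag(a)+\sum_bC(q(b))-C^*\Big|\le K\Delta\le M\sigma/10.\tag2$$

*Solvable case.* Form the cluster of $b$ from its residents and $M$ tokens for each unit sent to $b$, with center $Q_{q(b)}$. By (R1) and (2), the cost is at most $C^*+M\sigma/5$.

*Unsolvable case.* We show that every balanced partition costs at least $C^*+4M\sigma/5$. By (R3),

$$C^*\le m\delta/2+MW(\max|g|+\max|h|).$$

If no resident of some site is a center, the residents of this site alone pay at least $(m-MW)\delta$. For large $m$, this exceeds $C^*+M\sigma$. We may thus suppose that each of the $K$ sites has exactly one center, at some $Q_{q(b)}$.

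Let $b(x)$ be the site whose center serves $x$. Since every cluster has $m$ points, the cost equals

$$\sum_x\big[D(x,Q_{q(b(x))})-h(q(b(x)))\big]+m\sum_bh(q(b)).\tag3$$

Call a resident *bad* if it is served by another site. Call a token from pile $a$ *bad* if $\|a-q(b(x))\|\ne1$. Let $V$ be the number of bad points. By (R2), the bracket of a bad resident exceeds by at least $\sigma$ the value it would have at its own site. With (R1) and (2), it follows that (3) is at least

$$M\sum_aw_ag(a)+\sum_bC(q(b))-\frac{M\sigma}{10}+V\sigma\ \ge\ C^*-\frac{M\sigma}5+V\sigma.$$

It remains to prove $V\ge M$. Consider the bipartite network joining each pile to the chosen positions at distance 1, with supplies $w_a$ and capacities $d_b$. By integrality and unsolvability, its maximum flow is at most $W-1$. With supplies and capacities multiplied by $M$, it is at most $MW-M$.

The cluster of $b$ contains at most $Md_b$ tokens plus one for each bad resident of $b$. Deleting the bad tokens and then the excess tokens leaves a flow of value at least $MW-V$ in the multiplied network. Hence $V\ge M$.

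*Integer coordinates.* Apply Lemma 1. By (R4), a polynomially bounded $J$ ensures that $J^\alpha M\sigma\ge10$ and that every partition cost, divided by $J^\alpha$, changes by at most $M\sigma/10$. An integer threshold then separates the two cases. □

### 4.4 A realization for the p-median problem

We flatten the unit circle into a thin ellipse, and shift the positions by its focal distance. On an ellipse, the distance to a focus is an affine function, so it can be absorbed by $g$ and $h$.

**Proposition 3.** For $\alpha=1$ and $\varphi=L^{-13}$, there is a realization in which every line through two points makes an angle at most $22/L^2$ with the diagonal.

**Proof:** Let $\varepsilon=L^{-5}$ and $\lambda=\sqrt{1-\varepsilon^2}$, so that $\varepsilon^2/2\le1-\lambda\le\varepsilon^2$. With $\omega=(1,1)/\sqrt2$ and $\omega'=(-1,1)/\sqrt2$, define

$$P_a=a_1\omega+\varepsilon a_2\omega',\qquad Q_q=(q_1+\lambda)\omega+\varepsilon q_2\omega',$$

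$$g(a)=1-\lambda a_1,\qquad h(q)=\lambda q_1,\qquad\sigma=\frac{\varepsilon^2\varphi^2}{6L}.$$

For two piles or two positions, the absolute slope in the basis $(\omega,\omega')$ is at most $8L^2\varepsilon$, by (U3). For a pile and a position, (U4) gives $|q_1+\lambda-a_1|\ge1/(11L^2)$, so the absolute slope is at most $22L^3\varepsilon$. This proves the angle bound. In particular, the points form a front.

Writing $q-a=(s,t)$, we have the identity

$$\|Q_q-P_a\|^2=(s+\lambda)^2+\varepsilon^2t^2=(1+\lambda s)^2+\varepsilon^2(s^2+t^2-1).\tag4$$

Moreover $g(a)+h(q)=1+\lambda s$. If $s^2+t^2=1$, then $1+\lambda s>0$, so $r(a,q)=0$. Otherwise, (U2), (4) and $\|Q_q-P_a\|\le3L$ give

$$r(a,q)\ge\|Q_q-P_a\|-|1+\lambda s|\ge\frac{\varepsilon^2\varphi^2}{2\|Q_q-P_a\|}\ge\sigma.$$

This is (R1). Next, $\Delta\le2\varphi$ and $\sigma\le\varphi$. For $q,q',q''$ as in (R2), property (U3) gives

$$\|Q_q-Q_{q''}\|-h(q'')+h(q')\ge(1-\lambda)|q_1-q''_1|-2\varphi\ge\frac{L^{-11}}8-2\varphi\ge3\varphi,$$

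which proves (R2). Finally, $|B|\Delta\le2L^{-11}\le1/(11L^2)\le\delta$, which is (R3). Property (R4) follows from the formulas and (U3). □

### 4.5 A realization for the other exponents

Here the piles and the positions are placed in two small distant groups. The groups are stretched along directions that are conjugate for the Hessian of the cost.

**Proposition 4.** For each fixed rational $\alpha\in(0,2)\setminus\{1\}$, there is a realization with $\varphi=L^{-3-3/\alpha}$.

**Proof:** Asymptotic notation refers to $L\to\infty$, with constants depending only on $\alpha$. Set

$$\beta=2-\alpha,\quad\mu=\varphi^2L^{-10},\quad\theta=\mu^{\alpha/\beta},\quad\rho=\mu\theta,\quad\varepsilon=\theta L^{-3}.$$

Then $\theta\to0$ and $\rho^\alpha=\theta^2$.

Let $z$ be the unit vector in the direction $(\beta,2\theta)$. The Hessian of $\|\cdot\|^\alpha$ at $z$ is $H=\alpha(I-\beta zz^T)$. For $v=(\theta,1)$, we have

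$$z\cdot v=(1+2/\beta)\theta+O(\theta^3),\qquad Hv/\alpha=\big(-(1+\beta)\theta+O(\theta^3),\ 1+O(\theta^2)\big).$$

Rotating $Hv/\alpha$ clockwise by a right angle gives a vector

$$u=\big(1+O(\theta^2),\ (1+\beta)\theta+O(\theta^3)\big),\qquad u^THv=0.$$

All coordinates of $u$, $v$ and $z$ are at least $\theta$. Also $u^THu\to\alpha(\alpha-1)\ne0$ and $v^THv\to\alpha$. Hence $u^*=u/(u^THu)$ and $v^*=v/(v^THv)$ are bounded. Define

$$P_a=\rho(a_1u+\varepsilon a_2v^*),\qquad Y_q=\rho(\varepsilon q_1u^*+q_2v),\qquad Q_q=z+Y_q.$$

Since $u^THv=0$,

$$P_a^THY_q=\rho^2\varepsilon\;a\cdot q.\tag5$$

*The points form a front.* We have $P_a-P_{a'}=\rho\big((a_1-a_1')u+O(\varepsilon\|a-a'\|)\big)$. By (U3), the two coordinates of $(a_1-a'_1)u$ have the same sign and magnitude at least $\theta\|a-a'\|/(8L^2)$. The error is an $O(1/L)$ fraction of this. The same argument applies to two positions, using $v$. Finally, $Q_q-P_a=z+O(\rho L)$ and $\rho L=o(\theta)$, so $P_a\prec Q_q$.

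These estimates also give

$$\delta\ge\Big(\frac{\rho}{8L}\Big)^\alpha\ge\frac{\rho^\alpha}{64L^2},\qquad\Delta=O((\rho\varphi)^\alpha)=O(\delta/L^3),\tag6$$

and (R3) follows.

*Reduced costs.* Let $\sigma=\rho^2\varepsilon\varphi^2/4$ and

$$g(a)=1-\alpha z\cdot P_a+\tfrac12P_a^THP_a+\tfrac12\rho^2\varepsilon(1-\|a\|^2),$$

$$h(q)=\alpha z\cdot Y_q+\tfrac12Y_q^THY_q-\tfrac12\rho^2\varepsilon\|q\|^2.$$

Taylor's formula at $z$ and (5) give

$$r(a,q)=\tfrac12\rho^2\varepsilon(\|a-q\|^2-1)+O(\rho^3L^3).$$

Since $\rho^3L^3/\sigma=4L^{-4}=o(1/W)$, property (R1) follows from (U2).

Because $z\cdot v=O(\theta)$, we have $h(q)=O(\rho\theta L+\rho^2L^2)=O(\mu L\rho^\alpha)$. Also $\sigma\le\rho^2=\mu^2\rho^\alpha$. By (6), the quantities $h(q)$, $\sigma$ and $\Delta$ are all $o(\delta)$, which proves (R2). The parameters $\varphi,\mu,\theta,\rho,\varepsilon$ are fixed rational powers of $L$, which gives (R4). □

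### 4.6 Optimality properties

The next two lemmas hold for any set $S$ of allowed sizes for which an admissible partition exists.

**Lemma 2.** Let $D'(x,c)$ be either $\|x-c\|^\alpha$ with $\alpha\ge2$, or the $\ell_\alpha$ cost $\|x-c\|_\alpha^\alpha$ with $\alpha\ge1$. For the cluster cost $\min_{c\in P}\sum_{x\in P}D'(x,c)$, some optimal admissible partition consists of intervals.

A partition is *non-crossing* if there are no $i<j<k<l$ with $x_i,x_k$ in one cluster and $x_j,x_l$ in another.

**Lemma 3.** If $E$ lies on the graph of a convex or concave function, some optimal admissible p-median partition is non-crossing.

## 5 Complexity results

### 5.1 The p-median and α-medoid problems

**Theorem 1.** For every fixed rational $\alpha\in(0,2)$, the balanced $\alpha$-medoid problem in a 2d Pareto front is strongly NP-hard, with $K$ and $m$ part of the input. For $\alpha=1$ and any fixed $\gamma>0$, this holds even if every line through two input points makes an angle at most $\gamma$ with the diagonal.

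**Proof:** Combine Propositions 1 and 2 with Proposition 3 or 4. For the last claim, take $22/L^2\le\gamma/2$ in Proposition 3. Lemma 1 separates equal points exactly along the diagonal. For a large enough polynomial $J$, it changes every other direction by at most $\gamma/2$. □

### 5.2 The p-center problem

**Theorem 2.** The sum-of-radii p-center problem in a 2d Pareto front is NP-hard for $S=\{3\}$, with integer coordinates written in binary.

**Proof:** Take an RX3C instance. Number its incidences $(j,k)$, where $k\in T_j$, by $e=1,\dots,3n$. Let $\Lambda=1000n^6$ and $R_e=10^e\Lambda^3$. For $1\le i\le n$, define

$$\kappa(y)=2n^2y-y^2,\qquad\ell_i(y)=(2n^2-2i)y+i^2=\kappa(y)+(y-i)^2.$$

Then $1\le\kappa(i)\le2n^3$. Moreover $\ell_i(y)>0$ for $y\ge1$, and $\ell_i(y)<0$ for $y\le-1$. Let $t_i$ be the unit vector with positive coordinates whose second coordinate is $(2n^2-2i)/\Lambda$.

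*Construction.* We use $11n$ points, and $K=11n/3$.

- Each set $T_j$ has a group of three *core* points on the vertical axis, at heights $-\Lambda j$ and $-\Lambda j\pm3\kappa(j)$.
- Each element $k$ has a group of two core points, both at $(0,\Lambda k)$.
- Each incidence $e=(j,k)$ has two *outer* points of *level* $e$, namely $y_e^+=(R_e+j^2)t_j$ and $y_e^-=-(R_e+k^2)t_k$.

Norms grow by a factor at least 9 from one level to the next, while each coordinate of $t_i$ varies by a factor at most 2. Core heights are at most $2\Lambda n$ in absolute value, and outer heights at least $\Lambda^2n^2$. Hence $y_{3n}^-,\dots,y_1^-$, the sorted core, and $y_1^+,\dots,y_{3n}^+$ form a weak front. By (1), the middle point of a triple is a best center.

*Radii.* For a core point $c$ and an outer point $y$,

$$0\le\|y-c\|-\Big(\|y\|-\frac{c\cdot y}{\|y\|}\Big)\le\frac{\|c\|^2}{\|y\|}.$$

If the height of $c$ is within $6n^3$ of $\Lambda s$, its distances to $y_e^+$ and $y_e^-$ are therefore $R_e+\ell_j(-s)$ and $R_e+\ell_k(s)$, up to an error of $13n^5/\Lambda\le1/(60n)$. Up to the same error,

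$$f_{ctr}(\{y_e^-,c,y_e^+\})=\begin{cases}R_e+\kappa(j')+(j'-j)^2&\text{if $c$ is in the group of }T_{j'},\\ R_e+\kappa(k')+(k'-k)^2&\text{if $c$ is in the group of element }k'.\end{cases}\tag7$$

Let $Z=\sum_eR_e+5\sum_{i=1}^n\kappa(i)$.

*An exact cover gives cost at most $Z+1/20$.* For $e=(j,k)$, complete $\{y_e^-,y_e^+\}$ by a point of the group of $T_j$ if $T_j$ is in the cover. Otherwise use a point of the group of $k$. This uses exactly the core points of the elements and of the chosen sets. The group of an unchosen set $T_j$ forms a cluster of radius $3\kappa(j)$. The bound follows from (7).

*Cost at most $Z+1/2$ gives an exact cover.* Call a level *regular* if its two points share a triple whose third point is in the core or has lower level. The triple of a regular level $e$ has radius at least $R_e$. If its third point $c$ is outer, the radius is at least $R_e+0.9\|c\|$, because $t_i\cdot t_{i'}\ge0.9$ for all $i,i'$.

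Suppose that $e$ is the highest irregular level. Its two points lie in different triples. For each of them, there are two cases.

- It completes the triple of a higher level $e'$, whose radius is then at least $R_{e'}+0.9R_e$.
- Its two companions have norm at most $0.2R_e$, so its triple has radius at least $0.8R_e$.

Since $\sum_{e'<e}R_{e'}\le R_e/9$, the total cost is at least

$$\sum_{e'>e}R_{e'}+1.6R_e\ \ge\ \sum_{e'}R_{e'}+0.4R_e\ >\ Z+1.$$

This is a contradiction. All levels are thus regular, and so all their third points are in the core.

A core triple meeting two groups has radius at least $\Lambda-12n^3>5\sum_i\kappa(i)+1$, which is also impossible. Consequently, the outer pairs use both points of each element group, and all or none of the points of each set group. The cost is then $Z$ plus the sum of the squares in (7), up to $1/20$. These squares are integers, so they all vanish.

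Each incidence $(j,k)$ therefore uses the group of $T_j$ or that of $k$. Exactly one of the three incidences of an element uses a set group. A set group that is used serves all three incidences of its set. The used sets thus form an exact cover.

Lemma 1 with $J=1000N^2$ preserves a gap between the two cases. It gives a front and a threshold with polynomially many bits. □

### 5.3 Interval partitions

The best admissible interval partition is computed in $O(N^3)$ time by the DP of [1, 2], with infinite costs for forbidden sizes. The next theorem measures its quality and completes the dichotomy.

**Theorem 3.** For every feasible instance, the best admissible interval partition is:

1. optimal for the $\alpha$-medoid problem with $\alpha\ge2$;
2. within a factor $2^{1-\alpha/2}$ of the optimum for $1\le\alpha<2$;
3. within a factor $2\sqrt2$ of the optimum for the sum-of-radii p-center problem.

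These factors cannot be lowered, even for balanced instances.

**Proof:** Claim 1 is contained in Lemma 2. Claim 2 follows from Lemma 2 and the inequalities $\|y\|^\alpha\le\|y\|_\alpha^\alpha\le2^{1-\alpha/2}\|y\|^\alpha$.

For claim 3, let $\mathrm{len}(P)$ be the $\ell_1$ distance between the first and last points of $P$. Then $f_{ctr}(P)\le\mathrm{len}(P)\le2\sqrt2f_{ctr}(P)$. Moreover, $\mathrm{len}(P)$ is the sum of the $\ell_1$ lengths of the gaps $(x_i,x_{i+1})$ that $P$ spans.

Take an optimal partition and cut $E$ at every gap spanned by no cluster. Each piece is a union of clusters, and we divide it into intervals of the same sizes. Each gap is now spanned at most once, and only if it was spanned before. Hence $\sum\mathrm{len}(P)$ does not increase, which proves claim 3.

For tightness, it suffices by Lemma 1 to give weak fronts.

- Take $(0,0),(1,0),(1,0),(1,1)$ with $S=\{2\}$. The interval partition has $\alpha$-medoid cost 2. Pairing the two extreme points costs $2^{\alpha/2}$.
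- Take $(0,0),(1,0),(1,1),(2,1),(2,2)$ with multiplicities $1,3,4,3,1$ and $S=\{3\}$. The four intervals each have radius 1. The cluster $\{(0,0),(1,1),(2,2)\}$ and three clusters of equal points cost $\sqrt2$ in total. □

### 5.4 Convex and concave fronts

**Theorem 4.** If $E$ lies on the graph of a convex or concave function, the p-median problem with any set $S$ of allowed sizes is solvable in $O(K^2N^5)$ time. The balanced case is solvable in $O(KN^3)$ time.

**Proof:** By Lemma 3, it suffices to consider non-crossing partitions. Let $G(i,j,k)$ be the least cost of such a partition of $\{x_i,\dots,x_j\}$ into $k$ clusters with sizes in $S$.

Let $F_c(i,j,s,k)$ be the least cost on the same interval when $s$ of its points are served by $x_c$, including $x_c$ itself if $i\le c\le j$. The maximal runs of remaining points are partitioned separately and without crossing, into $k$ clusters in total with sizes in $S$.

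In a non-crossing partition, every other cluster lies within one run left by the cluster of $x_i$. Therefore

$$G(i,j,k)=\min_{c\in[i,j],\ s\in S}\ \|x_i-x_c\|+F_c(i+1,j,s-1,k-1).$$

For $F_c$, either $x_i$ is served by $x_c$ or it begins a run. Thus $F_c(i,j,s,k)$ is the smaller of

$$\|x_i-x_c\|+F_c(i+1,j,s-1,k)\quad\text{and}\quad\min_{\substack{l\in[i,j],\ c\notin[i,l]\\1\le k'\le k}}G(i,l,k')+F_c(l+1,j,s,k-k').$$

On an empty interval, $F_c$ is 0 if $s=k=0$ and $+\infty$ otherwise. Negative counts give $+\infty$. We compute the values by increasing interval length, $G$ before $F$. The optimum is $G(1,N,K)$, and backtracking gives a partition.

There are $O(KN^4)$ states, each requiring $O(KN)$ operations for $F$, which dominates the cost of $G$. In the balanced case, $s<m$ and $j-i+1=s+km$ determine $s$ and $k$, and $l=i+k'm-1$. This leaves $O(N^3)$ states with $O(K)$ operations each. □

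## 6 Discussions

### 6.1 Why the threshold is 2

Without cardinality constraints, all exponents are polynomial [2], because nearest-center assignment uses only (1). With constraints, the assignment is a transportation problem, and the mixed derivative of the cost matters. At a point $(s,t)$ with $s,t>0$, this derivative is

$$\alpha(\alpha-2)\,st\,(s^2+t^2)^{\alpha/2-2}.$$

It is negative exactly when $\alpha<2$. This sign allows the two conjugate directions of Proposition 4 to have positive coordinates.

### 6.2 Importance of hypotheses

On a line, the Euclidean and $\ell_1$ distances are proportional. By Lemma 2, balanced p-median is then solved by sorting. Theorem 1 shows that an arbitrarily small angular deviation from a line makes it NP-hard, while Theorem 4 shows that bending in only one direction does not.

The cluster size in Theorem 1 grows with the instance. Theorem 2 uses exponentially large coordinates, and the requirement of [1] that a center belongs to its cluster. It does not apply to the min-max p-center problem of [3].

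## 7 Conclusion and perspectives

Under cardinality constraints, a 2d Pareto front no longer behaves like a line. For fixed rational $\alpha>0$, balanced $\alpha$-medoid clustering is strongly NP-hard below $\alpha=2$ and polynomial from $\alpha=2$ on. Sum-of-radii clustering into triples is NP-hard. The interval DP remains useful as an approximation algorithm, with exact ratios $\sqrt2$ for p-median and $2\sqrt2$ for the sum of radii.

Two questions remain open here: the complexity of p-median for a fixed cluster size $m\ge3$, and that of the constrained sum-of-radii problem with polynomially bounded coordinates.

## Appendix: Proofs of the intermediate lemmas

**Proof of Lemma 1:** Each coordinate of $x'_{i+1}-x'_i$ is at least $-2+3>0$. Also $\|x'_i-Jx_i\|\le\sqrt2(3N+1)\le6N$. □

**Proof of (U1)–(U4) in Proposition 1:**

(U1) There are at most $3(n+1)(n+2)\le L^2$ sites, and $W\le20n^2+10n\le2L^2$. Before the rotation, every point is within $\varphi$ of its nominal integer point in $[0,L]^2$. This bounds the norms and distances.

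(U2) A pile is at distance 1 from two nominal site locations, and at distance at least $\sqrt5$ from the others. A twin has squared distances 1 and $5-4\cos\varphi\ge1+\varphi^2$ to the two piles of its arc. Its distance to any other pile is at least $\sqrt5-\varphi\ge2$.

(U3) The maps $2LX+Y$ and $2LY-X$ are injective on the integer points of $[0,L]^2$, and $\sin\psi\ge1/(3L)$. Points that are not twins therefore differ by at least $1/(3L)-2\varphi\ge1/(4L)$ in each coordinate. This is at least their distance divided by $8L^2$. After the rotation, twins differ by

$$4\sin(\varphi/2)\,\big(\sin(\psi-\varphi/2),\ \cos(\psi-\varphi/2)\big).$$

This vector has length in $[\varphi,2\varphi]$, and each of its coordinates is at least $1/(4L)$ times its length.

(U4) The number $q_1-a_1$ is within $\varphi$ of an integer multiple of $\sin\psi$. The multiple nearest to 1 is $2L\sin\psi=\cos\psi$, and $1/(9L^2)\le1-\cos\psi\le1/(8L^2)$. Hence $|q_1-a_1+1|\ge1/(9L^2)-\varphi\ge1/(10L^2)$ for $L\ge90$. □

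**Proof of Lemma 2:** For points of $E$ with $x\prec x'$ and $c\prec c'$, we claim that

$$D'(x,c)+D'(x',c')\le D'(x,c')+D'(x',c).\tag8$$

For the $\ell_\alpha$ cost, this holds in each coordinate by convexity of $|t|^\alpha$. For squared Euclidean distances, the right side minus the left side is $2(x'-x)\cdot(c'-c)>0$. Moreover, (1) gives

$$\max(\|x-c\|,\|x'-c'\|)\le\max(\|x-c'\|,\|x'-c\|).$$

The pair of squared distances on the left of (8) is thus weakly majorized by the pair on the right. Applying the convex increasing function $t^{\alpha/2}$ proves (8) for $\alpha\ge2$.

Take an optimal admissible partition and fix its centers. Whenever $x\prec x'$ are assigned to $c'$ and $c$ respectively, with $c\prec c'$, exchange their assignments. The sizes are preserved and the cost does not increase. The process ends, because the sum over points of (index of the point) × (index of its center) increases. The clusters are then intervals. If a center lies outside its interval, replace it by the nearer endpoint. By (1), no distance increases. □

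**Proof of Lemma 3:** Link each non-center $x_i$ to its center $x_c$. Among optimal solutions, take one minimizing $\Phi=\sum\sqrt{|i-c|}$, summed over the links.

Suppose that two links have index pairs $\{i,k\}$ and $\{j,l\}$ with $i<j<k<l$. By convexity or concavity, their segments meet. Exchanging the two non-centers preserves the sizes and, by the triangle inequality at the meeting point, does not increase the cost.

The new index pairs are $\{i,j\},\{k,l\}$ or $\{i,l\},\{j,k\}$. In both cases $\Phi$ strictly decreases, by monotonicity of the square root in the first case and by strict concavity in the second. This is a contradiction, so no two links interleave.

Now draw the indices in order on a circle, and the links as chords. The clusters become disjoint connected subsets of the disk. Two such subsets cannot contain alternating boundary points, so the partition is non-crossing. □
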